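# The Exact Dimension-free Convergence Exponent of Distributed Performative Stability on Every Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a network of agents can approach the performative stable solution of a distributed stochastic optimization problem with decision-dependent distributions. The losses are smooth and strongly convex on average, the average sensitivity is below the usual threshold, and one deployment or one message hop takes one time step. The worst case is taken over all dimensions, and algorithms may be randomized and send messages of any size. For every strongly connected network of diameter $\tau$ and every profile of positive sensitivities, a matrix interpolation problem defines an exponent $\lambda_1$, and no algorithm has worst-case error below $e^{-\lambda_1(K+2\tau+1)}$ after $K$ steps. If the loss Hessians are Lipschitz in the data and the gradient noise has a square-integrable uniform bound, then risk minimization with signed weights attains every smaller exponent, up to a statistical term of the centralized order. We compute $\lambda_1$ through an explicit scalar equation on all trees and, for equal sensitivities, on grids and hypercubes. The same argument gives the exact dimension-free communication exponent of ordinary smooth strongly convex distributed optimization on every such network, when local gradient evaluations are free. We also analyze a single-loop gradient tracking method with momentum for locally strongly convex losses.

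**Key words.** Decision-dependent distributions, performative stable solution, distributed optimization, minimax convergence rate, gradient tracking, analytic interpolation.

## 1 Introduction

In distributed stochastic optimization with decision-dependent distributions (distributed SO-DD), agent $i\in\mathcal V=\{1,\dots,n\}$ has a loss $\ell_i$ and observes data from an unknown distribution $\mathcal D_i(x)$ after deploying a decision $x\in\mathbb R^d$. The agents seek the performative stable solution

$$x_{ps}=\arg\min_{x\in\mathbb R^d}\frac1n\sum_{i=1}^n\mathbf E_{\xi\sim\mathcal D_i(x_{ps})}[\ell_i(x;\xi)].\tag{1}$$

With static data, the agents could remove the effect of the network by pooling their samples once. In (1), a sample is useful only to the extent that it was drawn near $x_{ps}$, and locating $x_{ps}$ requires the reactions observed by distant agents. Information must therefore cross the network repeatedly, however large the messages are.

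The stable solution was introduced in [14], and stochastic methods for it were studied in [6, 12]. Recent lower bounds for a single learner appear in [1, 7]. For networks, [11] prove convergence of distributed stochastic gradient descent under a threshold on the average sensitivity. Deng and Liu [4] propose the gradient tracking method DSGTD-GD, which builds on [15], and prove linear convergence to a neighborhood of $x_{ps}$. They leave the theoretical comparison of distributed algorithms for (1) as an open direction. Their step size is at most of order $(1-\rho)^2$, where $1-\rho$ is the spectral gap. On a ring with fixed problem constants, their guaranteed exponent is thus $\mathcal O(n^{-4})$.

For static problems, [3, 17] give communication lower bounds for algorithms that satisfy a span condition. Extensions to variational inequalities appear in [9], acceleration through local steps in [23], and recent stochastic rates in [8]. The network lower bounds in this literature concern specially chosen graphs and match the upper bounds only up to constants in the exponent. Control-theoretic methods [10, 20, 24] optimize rates within classes of linear algorithms. Exact optimal rates are known for a single agent [5, 13].

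We ask for the best exponent that *any* algorithm can achieve on a *given* network with *given* sensitivities. To our knowledge, this has not been determined for general networks, even for static problems. Our contributions are as follows.

- We define a function $\Gamma(\lambda)$ from the hop distances and the sensitivities. Under Assumptions 1–3 below, the optimal dimension-free exponent for (1) is exactly $\lambda_1=\sup\{\lambda:e^{\lambda}\Gamma(\lambda)<1\}$ (Theorems 1 and 3). The lower bound holds for all randomized algorithms with unrestricted messages. The matching method, DRRM-SW, minimizes an empirical risk in which past samples may have negative weights.

- For static smooth strongly convex optimization with free local gradient evaluations, the optimal dimension-free number of communication rounds for accuracy $\varepsilon$ is $(1+o(1))\ln(1/\varepsilon)/\lambda_0$. Here $\lambda_0=\sup\{\lambda:\Gamma(\lambda)<1\}$, and $\Gamma$ is formed from the local curvature bounds (Theorem 4).

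- On every tree, with $\alpha_i$ the normalized sensitivity of agent $i$,
$$\Gamma(\lambda)=\min_c\sum_i\alpha_i\cosh\big(2\lambda\operatorname{dist}(i,c)\big),$$
where $c$ ranges over the points of the tree (Theorem 5). On a ring with equal sensitivities and $\alpha=\sum_i\alpha_i\in[\frac12,1)$, we obtain $1/\lambda_1\asymp(1-\alpha)^{-1}+n(1-\alpha)^{-1/2}$. For isotropic quadratic losses, this order is attained by DSGTD-M, a gradient tracking method that exchanges one vector per step (Theorem 2 and Corollary 2).

Several of our tools are classical. The upper bounds are small-gain arguments, and the scalings in $\Gamma$ are those of structured robust stability [19]. The role of the triangle inequality for delays is known from [16]. The duality argument follows the approach to interpolation in [18], the filter for trees is inspired by wave variables [2], and the random embedding comes from [21, 22]. The new step converts the failure of all linear filters on a network into an instance that defeats every algorithm on that network.

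Section 2 presents the model and the algorithms, and Section 3 proves their convergence. Section 4 contains the lower bounds, Section 5 computes the exponents, and Section 6 concludes. Two technical lemmas are in Appendix A.

We write $f_i(x;y):=\mathbf E_{\xi\sim\mathcal D_i(y)}[\ell_i(x;\xi)]$ and $f:=\frac1n\sum_if_i$. Gradients and Hessians refer to the first argument. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. The map $\Pi_R$ is the projection onto the centered ball of radius $R$. Whenever $\lambda>0$ is given, $\omega:=e^{-\lambda}$.

## 2 Preliminaries and algorithms

**Assumption 1. [Network]** The network is a fixed strongly connected directed graph with $n\ge2$ agents.

Let $\tau_{ij}$ be the number of hops from $j$ to $i$, and let $\tau:=\max_{i,j}\tau_{ij}$.

**Assumption 2. [Losses]** There are constants $0<\mu\le L$ and $\sigma,H\ge0$ such that, for all $i$ and all arguments:

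- (a) $f(\cdot;y)$ is $\mu$-strongly convex;
- (b) $\|\nabla\ell_i(x;\xi)-\nabla\ell_i(x';\xi')\|\le L(\|x-x'\|+\|\xi-\xi'\|)$;
- (c) $\mathbf E_{\xi\sim\mathcal D_i(y)}\sup_x\|\nabla\ell_i(x;\xi)-\nabla f_i(x;y)\|^2\le\sigma^2$;
- (d) $\ell_i$ is twice differentiable in $x$, and $\|\nabla^2\ell_i(x;\xi)-\nabla^2\ell_i(x;\xi')\|_2\le H\|\xi-\xi'\|$.

**Assumption 3. [Distribution maps]** There are $\epsilon_i>0$ such that $\mathcal W_1(\mathcal D_i(x),\mathcal D_i(x'))\le\epsilon_i\|x-x'\|$, where $\mathcal W_1$ is the Wasserstein-1 distance. Moreover, $\|x_{ps}\|\le1$ and

$$\alpha:=\sum_i\alpha_i<1,\qquad\text{where }\alpha_i:=\frac{L\epsilon_i}{n\mu}.$$

The condition $\alpha<1$ is the threshold $\epsilon_{\rm avg}<\mu/L$ of [4, 11], and $\|x_{ps}\|\le1$ fixes the scale. Condition (c) is stronger than the variance condition of [4], and (d) is additional. Our exponential lower bound holds already for $\sigma=H=0$.

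Kantorovich–Rubinstein duality gives

$$\|\nabla f_i(x;y)-\nabla f_i(x;y')\|\le L\epsilon_i\|y-y'\|.\tag{2}$$

Hence $x\mapsto\nabla f(x;x)$ is $2L$-Lipschitz and strongly monotone with modulus $\bar\mu:=\mu(1-\alpha)$. Its unique zero is $x_{ps}$.

At each time $t=0,1,\dots$, agent $i$ deploys $x_{i,t}$ and draws a fresh sample $\xi_{i,t}\sim\mathcal D_i(x_{i,t})$. An *algorithm* is any rule under which $x_{i,t}$ is a measurable function of a shared random seed and of

$$\{\xi_{j,s}:\ s+1+\tau_{ij}\le t\}.\tag{3}$$

The network, the losses and the constants are known, while the distribution maps are not. An iteration of DSGTD-GD consists of a deployment followed by an exchange, so it takes two time steps. The minimax error is

$$\mathcal E_\sigma(K):=\inf_{\text{algorithms}}\ \sup\ \max_i\big(\mathbf E\|x_{i,K}-x_{ps}\|^2\big)^{1/2},$$

where the supremum is over all dimensions and all instances satisfying Assumptions 2 and 3 with the given constants.

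### 2.1 The network function

A real $n\times n$ matrix polynomial $\Phi(z)=\sum_{k=0}^m\Phi^kz^k$ is *admissible* if its coefficients satisfy $\Phi^k_{ij}=0$ for $k<\tau_{ij}$. By the triangle inequality, admissible polynomials form an algebra. Put $\|\Phi\|_\infty:=\sup_{|z|<1}\|\Phi(z)\|_2$ and

$$\Gamma(\lambda):=\inf\big\{\|\Phi\|_\infty:\ \Phi\text{ admissible},\ \Phi(\omega)=pq^\top,\ p_i,q_i>0,\ p_iq_i=\alpha_i\ \ \forall i\big\},\tag{4}$$

$$\lambda_b:=\sup\{\lambda>0:\ e^{b\lambda}\Gamma(\lambda)<1\},\qquad b\in\{0,1\}.\tag{5}$$

The index $b$ is the time charged for a local observation.

Rescaling $z$ shows that $\Gamma$ is nondecreasing. The choice $\Phi=(z/\omega)^\tau pp^\top$ with $p_i=\sqrt{\alpha_i}$ gives $\Gamma(\lambda)\le\alpha e^{\lambda\tau}$. This choice corresponds to waiting for the global average before each update. The Schwarz lemma for $\Phi_{12}$ and $\Phi_{21}$ gives $\Gamma(\lambda)\ge\sqrt{\alpha_1\alpha_2}\,e^\lambda$. Thus $0<\lambda_1\le\lambda_0<\infty$.

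The infimum (4) is unchanged if we allow bounded analytic functions with real coefficients and the same zero pattern, which we also call admissible. Indeed, Fejér means preserve the pattern, do not increase the norm, and converge at $\omega$. The remaining error at $\omega$ is removed by adding $z^\tau$ times a small matrix.

A feasible polynomial in (4) defines the weights

$$c^k_{ij}:=\frac{\omega^k\Phi^k_{ij}}{p_iq_j},\qquad\text{which satisfy}\quad\sum_{k=0}^mc^k_{ij}=1\quad\forall i,j.\tag{6}$$

### 2.2 DRRM-SW

A *synchronous round* lasts $2\tau$ steps. All agents deploy a common point $y_k$ for $\tau$ steps and then wait for $\tau$ steps. They form the average $\hat g_k$ of the $n\tau$ sampled gradients at $y_k$ and set

$$y_{k+1}=\Pi_1(y_k-\gamma_k\hat g_k),\qquad\gamma_k=\frac4{\bar\mu(k+k_0)},\quad k_0=\lceil16L^2/\bar\mu^2\rceil.\tag{7}$$

---
**Algorithm 1** Distributed Repeated Risk Minimization with Signed Weights (DRRM-SW)

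**Require:** weights (6) of degree $m$; radius $r\in(0,1]$; integers $k_1,T,k_2$.

1. **Localization.** Run $k_1$ synchronous rounds from $0$, obtaining $y$. Let $\mathcal B=\{x:\|x-y\|\le r,\ \|x\|\le1\}$.
2. **Signed risk minimization.** Reset the clock and deploy $x_{i,t}=y$ for $0\le t\le m$. For $m<t\le T$, choose measurably
$$x_{i,t}\in\arg\min_{x\in\mathcal B}\ \frac1n\sum_{j}\sum_{k=\tau_{ij}}^mc^k_{ij}\,\ell_j(x;\xi_{j,t-1-k}).\tag{8}$$
3. **Noise reduction.** Broadcast $x_{1,T}$, which takes $\tau$ steps. Run $k_2$ synchronous rounds from this point and output the result.

---

Step (8) respects (3). Its objective need not be convex, but the analysis uses only the first-order optimality condition.

### 2.3 DSGTD-M

Algorithm 1 forwards samples. The next method sends only one vector per step. It uses a symmetric doubly stochastic matrix $\mathbf W=[w_{ij}]$ that respects the network, with $\rho:=\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|_2<1$, and an upper bound $L_0$ on the local Hessians.

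---
**Algorithm 2** DSGTD with Momentum (DSGTD-M)

**Require:** $\lambda>0$ with $\rho\cosh\lambda<1$; $\beta=\frac{\rho-\omega}{1-\rho\omega}$; $G=\frac{\cosh\lambda-\rho}{1-\rho\cosh\lambda}$; $x_{i,0}=0$; all variables with negative time index equal to zero.

For $t=0,1,\dots$, agent $i$ draws $\xi_{i,t}\sim\mathcal D_i(x_{i,t})$ and computes

$$\begin{aligned}g_{i,t}&=x_{i,t}-\tfrac2{L_0+\mu}\nabla\ell_i(x_{i,t};\xi_{i,t}),\\ s_{i,t}&=(1+\beta\omega)\textstyle\sum_jw_{ij}y_{j,t-1},\\ y_{i,t}&=s_{i,t}-\beta\omega\,y_{i,t-2}+g_{i,t}-g_{i,t-1},\\ x_{i,t+1}&=\omega^2x_{i,t}+G\,(\omega s_{i,t}-\omega^3y_{i,t-2}-\beta y_{i,t}).\end{aligned}$$

---

## 3 Convergence of the algorithms

The following lemma turns a filter of small norm into a convergence rate.

**Lemma 1.** *Let $b\in\{0,1\}$, and let $\Phi$ be a polynomial of degree $m$ that is feasible in (4), with $e^{b\lambda}\|\Phi\|_\infty<1$. There are $\eta,C>0$, depending only on $(\Phi,p,q,\lambda)$, with the following property. Let $\delta_{i,t},u_{i,t}$ be square-integrable random vectors with $\|u_{i,t}\|\le\alpha_i\|\delta_{i,t}\|$. Suppose that $\|\delta_{i,t}\|\le2$ for $t\le m$ and that, for $t>m$,*

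$$\|\delta_{i,t}\|\le\Big\|\sum_{j,k}c^k_{ij}u_{j,t-b-k}\Big\|+\eta\sum_j\sum_{k=0}^{m+1}\|\delta_{j,t-k}\|+\nu_{i,t},\qquad\mathbf E\nu_{i,t}^2\le s^2.\tag{9}$$

*Then $(\mathbf E\|\delta_{i,t}\|^2)^{1/2}\le C(\omega^t+s)$ for all $i,t$.*

*Proof.* Let $N_T^2:=\mathbf E\sum_i\sum_{t=0}^Tp_i^2\omega^{-2t}\|\delta_{i,t}\|^2$ and $\tilde u_{j,t}:=\omega^{-t}u_{j,t}/q_j$. Since $\alpha_j=p_jq_j$, we have $\|\tilde u_{j,t}\|\le p_j\omega^{-t}\|\delta_{j,t}\|$. By (6),

$$p_i\omega^{-t}\sum_{j,k}c^k_{ij}u_{j,t-b-k}=e^{b\lambda}\sum_{j,k}\Phi^k_{ij}\tilde u_{j,t-b-k}.$$

By Parseval's identity, causal convolution with $(\Phi^k)$ has $\ell^2$ operator norm at most $\|\Phi\|_\infty$, in any dimension. Minkowski's inequality now gives

$$N_T\le C'+(e^{b\lambda}\|\Phi\|_\infty+C'\eta)N_T+C's\,\omega^{-T}.$$

For small $\eta$, the coefficient of $N_T$ is below one. The claim follows from $p_i^2\omega^{-2T}\mathbf E\|\delta_{i,T}\|^2\le N_T^2$. $\square$

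### 3.1 Convergence of DRRM-SW

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $0<\lambda<\lambda_1$ and $\theta\in(0,1)$. There is a constant $C$, depending only on the network, $\mu,L,H,(\epsilon_i),\lambda$ and $\theta$, such that for every $K\ge C$, DRRM-SW with suitable parameters stops after $K$ steps and satisfies*

$$\mathbf E\|x_{i,K}-x_{ps}\|^2\le\frac{32\sigma^2}{\theta\bar\mu^2nK}+C\Big(e^{-2(1-\theta)\lambda K}+\frac{\sigma^2}{K^2}\Big),\qquad\forall i\in\mathcal V.$$

*Proof.* Choose a feasible polynomial $\Phi$ with $e^\lambda\|\Phi\|_\infty<1$, and take $\eta$ from Lemma 1 with $b=1$. Choose $r\in(0,1]$ such that $2rH\epsilon_j|c^k_{ij}|\le n\mu\eta$ for all $i,j,k$. Set

$$k_1=\lceil2k_0/r\rceil,\qquad k_2=\lceil\theta K/(2\tau)\rceil,\qquad T=K-2\tau(k_1+k_2)-\tau.$$

Then $T\ge(1-\theta)K-C$. By Lemma 5(ii) and Markov's inequality, $\mathbf P(x_{ps}\notin\mathcal B)\le C\sigma^2$.

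Condition on an outcome of the localization stage with $x_{ps}\in\mathcal B$, and define

$$\delta_{j,t}:=x_{j,t}-x_{ps},\qquad u_{j,t}:=\frac{\nabla f_j(x_{ps};x_{j,t})-\nabla f_j(x_{ps};x_{ps})}{n\mu}.$$

By (2), $\|u_{j,t}\|\le\alpha_j\|\delta_{j,t}\|$. For $x\in\mathcal B$, write

$$\nabla\ell_j(x;\xi_{j,t})=\nabla f_j(x;x_{ps})+n\mu\,u_{j,t}+\Delta_{j,t}(x)+\zeta_{j,t}(x),\tag{10}$$

where $\zeta_{j,t}(x):=\nabla\ell_j(x;\xi_{j,t})-\nabla f_j(x;x_{j,t})$. The term $\Delta_{j,t}(x)$ is the difference between the expectations of

$$\xi\mapsto\nabla\ell_j(x;\xi)-\nabla\ell_j(x_{ps};\xi)$$

under $\mathcal D_j(x_{j,t})$ and $\mathcal D_j(x_{ps})$. This function is $H\|x-x_{ps}\|$-Lipschitz by Assumption 2(d). Hence $\|\Delta_{j,t}(x)\|\le2rH\epsilon_j\|\delta_{j,t}\|$.

At $x_{i,t}$, the gradient of the objective in (8) has a nonpositive inner product with $\delta_{i,t}$. Insert (10) into this inequality. By (6), the first terms of (10) combine to $\nabla f(x_{i,t};x_{ps})$, whose inner product with $\delta_{i,t}$ is at least $\mu\|\delta_{i,t}\|^2$. The Cauchy–Schwarz inequality therefore gives (9) with $b=1$ and

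$$\nu_{i,t}=\frac1{n\mu}\sum_{j,k}|c^k_{ij}|\sup_x\|\zeta_{j,t-1-k}(x)\|.$$

Assumption 2(c) gives $\mathbf E\nu_{i,t}^2\le C\sigma^2$, so Lemma 1 applies. When $x_{ps}\notin\mathcal B$, the error is at most $2$. Altogether,

$$\mathbf E\|x_{1,T}-x_{ps}\|^2\le C(e^{-2\lambda T}+\sigma^2).$$

Lemma 5(i) with $k=k_2$ yields the result. $\square$

The exponent $\lambda_1$ depends on the losses only through the numbers $\alpha_i$. The bound does not involve the sizes of the local gradients at $x_{ps}$, and its leading statistical term does not depend on the topology.

### 3.2 Convergence of DSGTD-M

**Theorem 2.** *Let $\mathbf W$, $\lambda$ and $G$ be as in Subsection 2.3, and let $\epsilon_i=\epsilon$ for all $i$.*

*(i) $\Gamma(\lambda)\le\alpha G$.*

*(ii) Suppose that Assumptions 2(a)–(c) and 3 hold, that every $f_i(\cdot;y)$ is $\mu$-strongly convex and $L_0$-smooth, and that*

$$\hat\alpha\,e^\lambda G<1,\qquad\text{where }\hat\alpha:=\frac{L_0-\mu+2L\epsilon}{L_0+\mu}.$$

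*Let $\mathbf g^*$ be the matrix with rows $x_{ps}-\frac2{L_0+\mu}\nabla f_i(x_{ps};x_{ps})$. Then DSGTD-M satisfies*

$$(\mathbf E\|x_{i,t}-x_{ps}\|^2)^{1/2}\le C(\|\mathbf g^*\|e^{-\lambda t}+\sigma),$$

*where $C$ does not depend on $d$, $t$ or $\sigma$.*

*Proof.* Part (i). Direct calculation gives

$$-\omega\le\beta<\omega,\qquad\rho(1+\beta\omega)=\omega+\beta,\qquad G=\frac{1-\beta\omega}{\omega-\beta}.$$

Define

$$Q(z):=\mathbf I-(\omega^{-1}+\beta)z\mathbf W+\frac\beta\omega z^2\mathbf I,\qquad\Psi(z):=G\,\frac{z-\omega}{1-\omega z}\,z^2Q(1/z)\,Q(z)^{-1}.$$

The $k$-th Taylor coefficient of $\Psi$ is a polynomial in $\mathbf W$ of degree at most $k$, so $\Psi$ has the admissible zero pattern.

On the span of $\mathbf 1$, we have $Q(z)=(1-z/\omega)(1-\beta z)$ and hence $\Psi(z)=G(z-\beta)/(1-\beta z)$. This function is bounded by $G$ and equals $1$ at $\omega$.

For any other eigenvalue $\nu$ of $\mathbf W$, we have $|\beta/\omega|\le1$ and $|(\omega^{-1}+\beta)\nu|\le1+\beta/\omega$. By the Schur–Cohn criterion, $Q$ acts on the eigenspace as $(1-r_1z)(1-r_2z)$ with $|r_1|,|r_2|\le1$. Consequently, $z^2Q(1/z)/Q(z)=\prod_l(z-\bar r_l)/(1-r_lz)$ is analytic and bounded by one in the disc. On this eigenspace, $\Psi$ is bounded by $G$ and vanishes at $\omega$.

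Thus $\|\Psi\|_\infty\le G$ and $\Psi(\omega)=\frac1n\mathbf 1\mathbf 1^\top$, so $\alpha\Psi$ is feasible in (4).

Part (ii). Stack the agents' vectors as rows, and let $\hat{\mathbf x}(z):=\sum_{t\ge0}\mathbf x_t(z/\omega)^t$, and similarly for the other sequences. As formal power series, Algorithm 2 reads

$$Q\hat{\mathbf y}=(1-z/\omega)\hat{\mathbf g},\qquad(1-\omega z)\hat{\mathbf x}=-Gz^3Q(1/z)\hat{\mathbf y}.$$

Hence $\hat{\mathbf x}=(z/\omega)\Psi\hat{\mathbf g}$. Write $\mathbf g_t=\mathbf g^*+\mathbf u_t+\boldsymbol\zeta_t$, where $\boldsymbol\zeta_t$ is the sampling noise. The contraction property of a gradient step and (2) give $\|u_{i,t}\|\le\hat\alpha\|x_{i,t}-x_{ps}\|$. Since $\Psi(\omega)\mathbf g^*=\mathbf 1x_{ps}^\top$, the error sequence has the transform

$$\frac z\omega\Psi(z)(\hat{\mathbf u}+\hat{\boldsymbol\zeta})+\frac{(z/\omega)\Psi(z)-\Psi(\omega)}{1-z/\omega}\,\mathbf g^*.$$

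The last fraction is bounded and analytic in the disc. Put $N_T^2:=\mathbf E\sum_{t\le T}\omega^{-2t}\|\mathbf x_t-\mathbf 1x_{ps}^\top\|^2$. As in Lemma 1,

$$N_T\le\hat\alpha e^\lambda G\,N_T+C\sigma\omega^{-T}+C\|\mathbf g^*\|,$$

and the claim follows. $\square$

For isotropic quadratic losses, such as those of Gaussian mean estimation, $L_0=\mu$ and $\hat\alpha=\alpha$.

## 4 Lower bounds for all algorithms

We first express a lower bound on $\Gamma$ through vectors in a Hilbert space. A *certificate* consists of a real Hilbert space, an orthogonal operator $S$, vectors $e_j,y_i$ and numbers $M_{ij}$ such that

$$\langle S^{-k}e_j,y_i\rangle=\omega^kM_{ij}\qquad\text{for all }i,j\text{ and all }k\ge\tau_{ij}.\tag{11}$$

**Lemma 2.** *If $0<a<\Gamma(\lambda)$, there is a certificate for which*

$$J_i:=2\sum_jM_{ij}-\|y_i\|^2-\frac{a^2\|e_i\|^2}{\alpha_i^2}>0,\qquad\forall i\in\mathcal V.$$

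*Proof.* Certificates can be scaled and combined by orthogonal direct sums, so their vectors $J$ form a convex cone in $\mathbb R^n$. Suppose that this cone misses the open positive orthant. By separation, there is a nonzero $\pi\ge0$ such that $\pi^\top J\le0$ for all certificates.

All entries of $\pi$ are positive. To see this, suppose that $\pi_i>0=\pi_j$. Let $S$ be the forward shift on $\ell^2(\mathbb Z)$ with basis $(\mathsf e_k)$. Take $e_j=t\mathsf e_0$ and $y_i=\sum_{k\ge0}\omega^k\mathsf e_{-k}$, and let all other vectors be zero. Then $\pi^\top J=\pi_i(2t-\|y_i\|^2)$, which is positive for large $t$, a contradiction.

Put $p_i=\sqrt{\pi_i}$, $q_i=\alpha_i/p_i$ and $\Phi_0=(z/\omega)^\tau pq^\top$. We work in the real Banach space of continuous complex matrix functions on the unit circle. By (4), $\Phi_0$ has distance at least $\Gamma(\lambda)$ from the subspace of admissible polynomials that vanish at $\omega$. The Hahn–Banach theorem gives a functional $\Lambda$ of norm one that annihilates this subspace and satisfies $\Lambda(\Phi_0)\ge\Gamma(\lambda)$.

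By the Riesz representation theorem, $\Lambda(\Phi)=\operatorname{Re}\int\operatorname{tr}(Y^*\Phi)\,d\nu$ for a positive measure $\nu$ and a matrix function $Y$ whose trace norm has integral one. The polar decomposition gives a measurable factorization $Y=Y_1Y_2^*$ in which $\|Y_1\|^2=\|Y_2\|^2$ equals the trace norm of $Y$.

Let $\varphi_i$ and $\psi_j$ be the rows of $Y_1$ and $Y_2$, viewed in the real Hilbert space $L^2(\nu;\mathbb C^n)$. Let $S^{-1}$ be multiplication by $z$, and let $E_{ij}$ be the matrix units. Then

$$\Lambda(z^kE_{ij})=\langle S^{-k}\psi_j,\varphi_i\rangle,\qquad\sum_i\|\varphi_i\|^2=\sum_j\|\psi_j\|^2=1.$$

For $k\ge\tau_{ij}$, the functional annihilates $(z-\omega)z^kE_{ij}$. Thus there are numbers $N_{ij}$ with $\Lambda(z^kE_{ij})=\omega^kN_{ij}$ for these $k$, and $\Lambda(\Phi_0)=\sum_{i,j}p_iq_jN_{ij}$.

The choice $y_i=\varphi_i/p_i$, $e_j=q_j\psi_j/a$ and $M_{ij}=q_jN_{ij}/(ap_i)$ is now a certificate with

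$$\pi^\top J=2\Lambda(\Phi_0)/a-2>0.$$

This contradicts the choice of $\pi$. $\square$

Next we convert the certificate into a fixed-point problem. The subspace $X_{i,t}$ below will contain everything that agent $i$ can have learned by time $t$.

**Lemma 3.** *Let $b\in\{0,1\}$, $e^{b\lambda}\Gamma(\lambda)\ge1$, $\theta\in(\alpha,1)$ and $K\ge1$. There exist a finite-dimensional Euclidean space $X$, subspaces $X_{i,t}$, a vector $x^\circ$, vectors $o_i\in X_{i,b}$ and linear maps $A_i$ with the following properties.*

*(i) $X_{j,s}\subseteq X_{i,t}$ whenever $s+\tau_{ij}\le t$.*

*(ii) $x^\circ=\sum_i(o_i+A_ix^\circ)$, $\|x^\circ\|\le\alpha/\theta$, and $\operatorname{dist}(x^\circ,X_{i,K})\ge\omega^{K+2\tau+b}$ for all $i$.*

*(iii) $A_i=\sum_ka_{ik}u'_{ik}u_{ik}^\top$, where $(u_{ik})_k$ and $(u'_{ik})_k$ are orthonormal families and $|a_{ik}|\le\alpha_i/\theta$. If $b=0$, then $u'_{ik}=u_{ik}$.*

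*(iv) Each term of $A_i$ has a level $t\in\{1,\dots,K+1\}$ such that $u_{ik}\perp X_{i,t-1}$. If $t\le K$, then also $u_{ik}\in X_{i,t}$ and $u'_{ik}\in X_{i,t+b}$.*

*Proof.* Apply Lemma 2 with $a=\theta\omega^b$. For $s\in\mathbb Z$, let $e_{j,s}:=\omega^sS^se_j$, and define

$$\mathcal N_{i,t}:=\overline{\operatorname{span}}\{e_{j,s}-e_{j,s-1}:\ j\in\mathcal V,\ s\le t-\tau_{ij}\},\qquad v_j:=e_{j,-\tau},\qquad x^\circ:=\sum_jv_j.$$

These subspaces are nested as in (i), by the triangle inequality. Moreover, $\mathcal N_{i,t}=S^t\mathcal N_{i,0}$ and $v_j-\omega^tS^tv_j\in\mathcal N_{i,t}$ for $t\ge0$. Therefore

$$\operatorname{dist}(v,\mathcal N_{i,t})=\omega^t\operatorname{dist}(v,\mathcal N_{i,0}),\qquad v\in\{v_1,\dots,v_n,x^\circ\},\quad t\ge0.\tag{12}$$

By (11), $y_i\perp\mathcal N_{i,0}$ and $\langle x^\circ,y_i\rangle=\sum_jM_{ij}$. Hence $r_i:=\operatorname{dist}(x^\circ,\mathcal N_{i,0})$ satisfies $r_i^2\ge2\sum_jM_{ij}-\|y_i\|^2$. Since $J_i>0$, and since $v_i-e_i\in\mathcal N_{i,0}$ because $\tau_{ii}=0$, we obtain

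$$\operatorname{dist}(v_i,\mathcal N_{i,0})\le\|e_i\|<\frac{\alpha_ir_i}{\theta\omega^b}.\tag{13}$$

Rescale the certificate so that $\max_ir_i=r_{i_0}=\omega^{\tau+b}$. Then $\|x^\circ\|\le\omega^{-\tau}\sum_j\|e_j\|\le\alpha/\theta$. For every $i$,

$$\operatorname{dist}(x^\circ,\mathcal N_{i,K})\ge\operatorname{dist}(x^\circ,\mathcal N_{i_0,K+\tau})=\omega^{K+2\tau+b}.$$

Fix $i$, and let $P_t$ be the orthogonal projection onto $\mathcal N_{i,t}$. Put $o_i:=P_bv_i$ and

$$\begin{aligned}h_t&:=(P_t-P_{t-1})x^\circ,&h'_t&:=(P_{t+b}-P_{t+b-1})v_i\qquad(1\le t\le K),\\h_{K+1}&:=(I-P_K)x^\circ,&h'_{K+1}&:=(I-P_{K+b})v_i.\end{aligned}$$

Each of the two families is orthogonal, and $v_i=o_i+\sum_th'_t$. By (12), (13) and the Pythagorean theorem, $h_t\ne0$ and

$$\frac{\|h'_t\|}{\|h_t\|}=\frac{\omega^b\operatorname{dist}(v_i,\mathcal N_{i,0})}{r_i}\le\frac{\alpha_i}\theta.$$

If $b=1$, set $A_i:=\sum_th'_th_t^\top/\|h_t\|^2$, and assign level $t$ to the $t$-th term, omitting zero terms.

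If $b=0$, the spaces $\operatorname{span}\{h_t,h'_t\}$ are mutually orthogonal. On each of them, let $A_i$ be a multiple of a symmetric orthogonal map that sends $h_t$ to $h'_t$, and let $A_i$ vanish on their orthogonal complement. Diagonalize each block and assign level $t$ to the terms of block $t$.

In both cases, $A_ix^\circ=\sum_th'_t=v_i-o_i$. Finally, let $X$ be the span of the vectors $o_i,h_t,h'_t$ of all agents, and put $X_{i,t}:=X\cap\mathcal N_{i,t}$. $\square$

To handle arbitrary algorithms, we flatten these maps near zero and embed them randomly. For $\eta>0$, let $\operatorname{soft}_\eta(s):=\operatorname{sign}(s)(|s|-\eta)_+$ and

$$T_i(y):=o_i+\theta^2\sum_ka_{ik}\operatorname{soft}_\eta(\langle u_{ik},y\rangle)\,u'_{ik},\qquad y\in X.\tag{14}$$

The map $T_i$ is $\theta\alpha_i$-Lipschitz. Thus $\sum_iT_i$ is a contraction. Bounding its residual at $x^\circ$ shows that its fixed point $x^*$ satisfies

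$$\|x^*-x^\circ\|\le\Delta:=\frac{1-\theta^2+\eta\sqrt{\dim X}}{1-\alpha}.$$

By choosing $\theta$ close to $1$ and then $\eta$ small, we can make $\Delta$ arbitrarily small and ensure that $\|x^*\|<1$.

Let $U:X\to\mathbb R^d$ be a uniformly random linear isometry, and fix $R\ge1$. Call term $k$ of agent $i$ *active* at $x$ if $|\langle Uu_{ik},\Pi_Rx\rangle|>\eta$.

**Lemma 4.** *Suppose that the answer to a query $x$ of agent $i$ is determined by $x$, $Uo_i$, and the vectors $Uu_{ik},Uu'_{ik}$ of the active terms. Suppose that an answer obtained by $j$ at time $s$ is available to $i$ only from time $s+b+\tau_{ij}$, and that the number of queries up to time $K$ is bounded independently of $d$. Then, for every algorithm and every $i$, with probability tending to one as $d\to\infty$,*

$$\|x_{i,K}-Ux^*\|\ge\omega^{K+2\tau+b}-\eta-\Delta.$$

*Proof.* Consider an auxiliary run in which, at time $s$, all terms of level greater than $s$ are treated as inactive. By Lemma 3(iv), an answer to agent $j$ at time $s$ is then determined by the query and the restriction of $U$ to $X_{j,s+b}$. By Lemma 3(i) and induction over the queries, every query or output of agent $i$ at time $t$ is determined by the seed and the restriction of $U$ to $X_{i,t}$.

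Condition on these data, and let $u\perp X_{i,t}$ be a unit vector. Then $Uu$ is uniform on the unit sphere of a space of dimension at least $d-\dim X$. Hence, for such a query or output $x$,

$$\mathbf P\big(|\langle Uu,\Pi_Rx\rangle|>\eta\big)\le\frac{R^2}{\eta^2(d-\dim X)}.\tag{15}$$

By a union bound, with probability tending to one no suppressed term is active. On this event, the auxiliary run equals the actual run.

Apply (15) once more to the output, with $u$ the normalized component of $x^\circ$ orthogonal to $X_{i,K}$. Outside the exceptional events,

$$\|x_{i,K}-Ux^*\|\ge\|\Pi_Rx_{i,K}-Ux^*\|\ge\langle Uu,Ux^*-\Pi_Rx_{i,K}\rangle\ge\omega^{K+2\tau+b}-\Delta-\eta.\qquad\square$$

### 4.1 Decision-dependent distributions

**Theorem 3.** *For every network satisfying Assumption 1, all constants allowed by Assumptions 2 and 3, and all $K\ge1$,*

$$\mathcal E_\sigma(K)\ge e^{-\lambda_1(K+2\tau+1)}.$$

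*This bound holds already for noiseless instances with an isotropic quadratic loss. If $\sigma\le2\bar\mu\sqrt{nK}$, then also $\mathcal E_\sigma(K)\ge\sigma/(4\bar\mu\sqrt{nK})$.*

*Proof.* Let $\lambda>\lambda_1$, and use the construction above with $b=1$ and $R=1$. Take

$$\ell_i(x;\xi)=\frac\mu2\|x\|^2-L\langle x,\xi\rangle,\qquad\mathcal D_i(x)=\text{the point mass at }\frac{n\mu}L\,UT_i(U^\top\Pi_1x).$$

Assumption 2 holds with $\sigma=H=0$. The map $\mathcal D_i$ has sensitivity at most $n\mu\alpha_i/L=\epsilon_i$, and $x_{ps}=Ux^*$. Protocol (3) satisfies the conditions of Lemma 4.

Averaging over $U$ and letting $d\to\infty$ shows that every algorithm has worst-case error at least $\omega^{K+2\tau+1}-\eta-\Delta$. Let $\eta,\Delta\to0$, and then let $\lambda\downarrow\lambda_1$.

For the second bound, use the same loss with $d=1$ and $\mathcal D_i(x)=\mathcal N(\epsilon_ix+\vartheta,\sigma^2/L^2)$, where $\vartheta=\pm\sigma/(2L\sqrt{nK})$. Then $x_{ps}=L\vartheta/\bar\mu$. The two laws of all observations have Kullback–Leibler divergence $1/2$, so their total variation distance is at most $1/2$. For one of the two signs, the error is therefore at least $\sigma/(2\bar\mu\sqrt{nK})$ with probability at least $1/4$. $\square$

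Combining Theorems 1 and 3, and letting $\theta\downarrow0$ and $\lambda\uparrow\lambda_1$, gives the main result.

**Corollary 1.** *Fix the network and the constants $\mu,L,H,(\epsilon_i)$ of Assumptions 1–3. Then*

$$\lim_{K\to\infty}-\frac1K\ln\mathcal E_0(K)=\lambda_1,$$

*and, as $\sigma\downarrow0$,*

$$\min\{K:\mathcal E_\sigma(K)\le\sigma\}=(1+o(1))\frac{\ln(1/\sigma)}{\lambda_1}.$$

### 4.2 Static distributed optimization

Now let agent $i$ have a value and gradient oracle for an unknown function $F_i$ such that $F_i-\frac{\mu_i}2\|\cdot\|^2$ and $\frac{L_i}2\|\cdot\|^2-F_i$ are convex. Assume that $\mu_i<L_i$, that $\sum_i\mu_i>0$, and that the minimizer $x_{op}$ of $\sum_iF_i$ has norm at most one.

Between communication rounds, an algorithm may make any number $B$ of adaptive local queries, where $B$ does not depend on $d$. Messages are unrestricted. Let $\mathcal R(\varepsilon)$ be the least number of rounds after which some algorithm guarantees root mean square distance at most $\varepsilon$ from $x_{op}$, at every agent and in every dimension.

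**Theorem 4.** *Suppose that Assumption 1 holds, and define $\lambda_0$ by (4) and (5) with*

$$\alpha_i:=\frac{L_i-\mu_i}{\sum_j(L_j+\mu_j)}.$$

*Then $\mathcal R(\varepsilon)=(1+o(1))\ln(1/\varepsilon)/\lambda_0$ as $\varepsilon\downarrow0$.*

*Proof.* Put $s_i:=(L_i+\mu_i)/2$ and $s:=\sum_is_i$. The condition $\sum_i\mu_i>0$ gives $\alpha<1$.

For the upper bound, the maps $\mathcal T_i(x):=(s_ix-\nabla F_i(x))/s$ are $\alpha_i$-Lipschitz, and $x_{op}=\sum_i\mathcal T_i(x_{op})$. Given $\lambda<\lambda_0$, choose a feasible polynomial $\Phi$ with $\|\Phi\|_\infty<1$. Set $x_{i,t}=0$ for $t\le m$. For $t>m$, obtain $x_{i,t}$ from $x_{i,t-1}$ by $B$ iterations of

$$x\mapsto c^0_{ii}\mathcal T_i(x)+\sum_j\sum_{k\ge1}c^k_{ij}\mathcal T_j(x_{j,t-k}).$$

By admissibility, agent $i$ can evaluate this map after $t$ rounds. Its Lipschitz constant is at most $|c^0_{ii}|\alpha_i=|\Phi^0_{ii}|\le\|\Phi\|_\infty<1$.

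Let $\delta_{j,t}:=x_{j,t}-x_{op}$. By (6), the fixed-point residual at $x_{i,t}$ is at most

$$C\|\Phi\|_\infty^B\sum_j\sum_{k=1}^{m+1}\|\delta_{j,t-k}\|.$$

For a large constant $B$, inequality (9) therefore holds with $b=0$, $\nu_{i,t}=0$ and $u_{j,t}=\mathcal T_j(x_{j,t})-\mathcal T_j(x_{op})$. Lemma 1 bounds the error after $K$ rounds by $Ce^{-\lambda K}$.

For the lower bound, let $\lambda>\lambda_0$ and use (14) with $b=0$. Since $u'_{ik}=u_{ik}$, we have $T_i=o_i+\nabla V_i$, where

$$V_i(y):=\frac{\theta^2}2\sum_ka_{ik}\operatorname{soft}_\eta(\langle u_{ik},y\rangle)^2.$$

Let $\chi(x):=\chi_0(M^{-1}\ln\|x\|)$, where $M\ge1$ and $\chi_0$ is a smooth function into $[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

$$F_i(x):=\frac{s_i}2\|x\|^2-s\big[\langle Uo_i,x\rangle+\chi(x)V_i(U^\top x)\big].$$

With an absolute constant $C$, we have

$$|V_i(y)|\le\frac{\alpha_i}2\|y\|^2,\quad\|\nabla V_i(y)\|\le\alpha_i\|y\|,\quad\|\nabla\chi(x)\|\le\frac C{M\|x\|},\quad\|\nabla^2\chi(x)\|_2\le\frac C{M\|x\|^2}.$$

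Thus the Hessian of $\chi(x)V_i(U^\top x)$ has norm at most $\alpha_i(\theta+3C/M)$ almost everywhere. This is at most $\alpha_i$ for a large $M$ that does not depend on $d$. Since $s\alpha_i=(L_i-\mu_i)/2$, the function $F_i$ has the required curvature bounds, and $x_{op}=Ux^*$.

Lemma 4 applies with $R=e^{2M}$. Taking limits as in Theorem 3 shows that the worst-case error after $K$ rounds is at least $e^{-\lambda_0(K+2\tau)}$. $\square$

## 5 Explicit exponents

We regard an undirected tree as a metric space whose edges are intervals of length one.

**Theorem 5.** *(i) For every tree and all positive weights $\alpha_i$,*

$$\Gamma(\lambda)=\min_c\sum_i\alpha_i\cosh\big(2\lambda\operatorname{dist}(i,c)\big),\tag{16}$$

*where $c$ ranges over all points of the tree, including interior points of edges.*

*(ii) For a Cartesian product of trees with product weights, $\Gamma$ is the product of the functions (16) of the factors.*

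*Proof.* Part (i). Let $c$ be a minimizer, let $r_i:=\operatorname{dist}(i,c)$, and let $\bar\Gamma$ be the minimum value. For each component $\mathcal C$ of the tree with $c$ removed, put $m_{\mathcal C}:=\sum_{i\in\mathcal C}\alpha_i\sinh(2\lambda r_i)$. Moving $c$ into $\mathcal C$ cannot decrease the sum in (16), so

$$m_{\mathcal C}\le\sum_{\mathcal C'\ne\mathcal C}m_{\mathcal C'}.\tag{17}$$

If $c$ is interior to an edge, there are two components and their masses are equal.

*Lower bound.* Suppose that $c$ is a vertex. By the polygon inequality (17), there are angles $\phi_{\mathcal C}$ with $\sum_{\mathcal C}m_{\mathcal C}(\cos\phi_{\mathcal C},\sin\phi_{\mathcal C})=0$. For $i\in\mathcal C$, let

$$\Sigma_{\mathcal C}:=\begin{bmatrix}\cos\phi_{\mathcal C}&\sin\phi_{\mathcal C}\\ \sin\phi_{\mathcal C}&-\cos\phi_{\mathcal C}\end{bmatrix},\qquad Z_i(z):=z^{r_i}\frac{I+\Sigma_{\mathcal C}}2+z^{-r_i}\frac{I-\Sigma_{\mathcal C}}2,$$

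and let $Z_c:=I$. The poles of $Z_iZ_j^{-1}$ and $Z_i^{-1}Z_j$ at zero have order at most $|r_i-r_j|\le\tau_{ij}$ within a component, and at most $r_i+r_j=\tau_{ij}$ otherwise. Moreover,

$$\sum_i\alpha_iZ_i(\omega)^{\pm2}=\bar\Gamma I\mp\sum_{\mathcal C}m_{\mathcal C}\Sigma_{\mathcal C}=\bar\Gamma I.$$

Lemma 6 gives $\Gamma(\lambda)\ge\bar\Gamma$.

If $c$ is interior to an edge, use the scalars $Z_i=z^{h_i}$, where $h_i$ is the signed distance from $c$ plus a constant that makes it an integer. Equality of the two masses gives $(\sum_i\alpha_i\omega^{2h_i})(\sum_i\alpha_i\omega^{-2h_i})=\bar\Gamma^2$, and Lemma 6 applies again.

*Upper bound.* If $c$ is a vertex, let $k_i:=r_i$ and then increase every $r_i$ by a small $\eta>0$. If $c$ is interior to an edge, let $k_i$ be the distance from $i$ to the nearer endpoint of that edge. In both cases, put

$$B:=\operatorname{diag}(\omega^{2r_i}),\qquad\Omega:=\sum_i\alpha_i\sinh(2\lambda r_i),\qquad u_i:=\sqrt{\alpha_i\sinh(2\lambda r_i)/\Omega}.$$

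We construct $\Psi(z)=\operatorname{diag}(z^{k_i})\,O(z)\operatorname{diag}(z^{k_i})$ such that $\Psi$ is admissible, $\|\Psi\|_\infty\le1$ and

$$\Psi(\omega)=B^{1/2}(2uu^\top-I)B^{1/2}.\tag{18}$$

In the vertex case, take $O=\omega^{2\eta}(2uu^\top-I)$.

In the edge case, equality of the masses gives $u=(u_++u_-)/\sqrt2$, where $u_\pm$ are unit vectors supported on the two components. Let $I_\pm$ be the corresponding coordinate projections, and let $t_\pm$ be the distances from $c$ to the two endpoints. Take

$$O(z)=z(u_+u_-^\top+u_-u_+^\top)-\sum_\pm\omega^{2t_\pm}(I_\pm-u_\pm u_\pm^\top).$$

Its three terms are contractions on mutually orthogonal subspaces. The entries of $\Psi$ that join the two components are divisible by $z^{k_i+k_j+1}$, so $\Psi$ is admissible. Equation (18) follows from $t_++t_-=1$.

Now define

$$\Phi:=(I-B^2)^{-1/2}(\Psi+B)(I+B\Psi)^{-1}(I-B^2)^{1/2}.$$

Since $\|B\|_2<1$, the Neumann series shows that $\Phi$ is admissible. For $x=(I-B^2)^{-1/2}(I+B\Psi)y$, a coordinatewise calculation gives

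$$\|x\|^2-\|\Phi x\|^2=\|y\|^2-\|\Psi y\|^2\ge0.$$

Thus $\|\Phi\|_\infty\le1$.

Let $v:=(I-B^2)^{-1/2}B^{1/2}u$, so that $v_i^2=\alpha_i/(2\Omega)$. By (18) and the Sherman–Morrison formula,

$$\Phi(\omega)=\frac{2vv^\top}{1+2v^\top Bv}=\frac{pp^\top}{\sum_i\alpha_i\cosh(2\lambda r_i)},\qquad p_i=\sqrt{\alpha_i}.$$

Multiplying $\Phi$ by the denominator gives a feasible function for (4). After letting $\eta\downarrow0$ in the vertex case, we obtain $\Gamma(\lambda)\le\bar\Gamma$.

Part (ii). Hop distances add in a Cartesian product. Kronecker products of feasible functions are therefore feasible, which gives the upper bound. Kronecker products of the matrices $Z_i$ satisfy the conditions of Lemma 6, and the normalized determinants in that lemma multiply. This gives the lower bound. $\square$

For equal weights $\alpha_i=\alpha/n$, Theorem 5 gives Table 1. The exponent $\lambda_b$ is the positive root of $e^{b\lambda}\Gamma(\lambda)=1$.

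Table 1: The network function for equal weights.

| Network | $\Gamma(\lambda)/\alpha$ |
|---|---|
| Two agents | $\cosh\lambda$ |
| Path with $n$ agents | $\sinh(n\lambda)/(n\sinh\lambda)$ |
| Star with $n\ge3$ agents | $(1+(n-1)\cosh2\lambda)/n$ |
| Grid with $m$ agents along each of $k$ axes | $\big(\sinh(m\lambda)/(m\sinh\lambda)\big)^k$ |
| Hypercube with $2^k$ agents | $\cosh^k\lambda$ |

In Theorem 4 with common curvature bounds and condition number $\kappa$, we have $\alpha=\frac{\kappa-1}{\kappa+1}$. Two agents then give the familiar factor $e^{-\lambda_0}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. A path gives $1/\lambda_0\sim\sqrt{\kappa(n^2-1)/12}$ as $\kappa\to\infty$.

The diameter can overstate the cost by a polynomial factor. Attach a path of $m\le n^{1/3}$ agents to the hub of a star, so that there are $n$ agents in total. Taking $c$ at the hub gives $\Gamma(\lambda)\le\alpha(1+6\lambda^2)$ for $\lambda m\le1$. For $\kappa\ge m^2$, it follows that $1/\lambda_0\le2\sqrt\kappa$, although the diameter exceeds $m$.

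For other undirected networks, we have the following bounds.

**Corollary 2.** *Let the network be undirected, let $\rho$ be as in Subsection 2.3, and let $\alpha_i=\alpha/n$ with $\delta:=1-\alpha\le\frac12$. Let $V$ be the largest variance, under the uniform distribution on $\mathcal V$, of an integer-valued function that changes by at most one along each edge. Then*

$$\min\Big\{\frac\delta2,\ \frac{\sqrt{\delta(1-\rho)}}3\Big\}\le\lambda_1\le\min\Big\{2\delta,\ \sqrt{\frac{2\delta}V}\Big\}.$$

*When $L_0=\mu$, Theorem 2(ii) applies with $\lambda$ equal to the left-hand side.*

*Proof.* Let $\lambda$ equal the left-hand side. Then $\cosh\lambda-1\le\lambda^2\le\delta(1-\rho)/9$, so

$$G=1+\frac{(1+\rho)(\cosh\lambda-1)}{1-\rho\cosh\lambda}\le1+\frac\delta4.$$

Hence $\alpha e^\lambda G<1$, and Theorem 2 applies.

For the upper bound, apply Lemma 6 with $Z_i=z^{h_i}$, where $h$ attains $V$. For every $\lambda>0$,

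$$\Gamma(\lambda)^2\ge\frac{\alpha^2}{n^2}\sum_{i,j}\cosh\big(2\lambda(h_i-h_j)\big)\ge\alpha^2(1+4\lambda^2V).$$

Thus $e^\lambda\Gamma(\lambda)<1$ implies both $\lambda<\ln(1/\alpha)\le2\delta$ and $4\lambda^2V<\alpha^{-2}-1\le8\delta$. $\square$

Consider the ring with mixing weights $1/3$, the topology used in the experiments of [4]. Here $V\asymp n^2$ and $1-\rho\asymp n^{-2}$, so

$$\frac1{\lambda_1}\asymp\frac1{1-\alpha}+\frac n{\sqrt{1-\alpha}},\qquad\frac12\le\alpha<1.$$

Waiting for the global average before each update guarantees only order $n/(1-\alpha)$. When $1-\alpha\le n^{-2}$, the optimal exponent on the ring is within a constant factor of the value $\ln(1/\alpha)$ for a single agent.

## 6 Conclusion

Under Assumptions 1–3, we have identified the exact dimension-free convergence exponent for the performative stable solution on every fixed strongly connected network. The same interpolation problem gives the exact communication exponent of smooth strongly convex distributed optimization with free local evaluations. It has an explicit solution on trees and, for product weights, on their Cartesian products.

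The hard instances have a dimension that grows with the horizon, so the results do not exclude faster convergence in fixed dimension. The exactly optimal methods need knowledge of the network and may send long messages, and the constants in front of the exponentials depend on the network. It remains open whether one vector per link and step suffices to attain $\lambda_1$. We also do not have a closed form for $\Gamma$ on rings, or the sharp transient time at a fixed noise level as $n\to\infty$.

## Appendix

## A Technical lemmas

**Lemma 5.** *Under Assumptions 1–3, let $\zeta_l:=\hat g_l-\nabla f(y_l;y_l)$. Then $\mathbf E\|\zeta_l\|^2\le\sigma^2/(n\tau)$, and for $k\ge1$ the iterates (7) satisfy:*

*(i) $\displaystyle\mathbf E\|y_k-x_{ps}\|^2\le\frac{k_0^2}{k^2}\mathbf E\|y_0-x_{ps}\|^2+\frac{16\sigma^2}{\bar\mu^2n\tau k}$;*

*(ii) $\displaystyle\|y_k-x_{ps}\|\le\frac{k_0}k\|y_0-x_{ps}\|+\sum_{l<k}\gamma_l\|\zeta_l\|$.*

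*Proof.* Given the past, $\zeta_l$ is an average of $n\tau$ independent centered vectors. Assumption 2(c) gives the variance bound.

Put $j:=l+k_0$. Since $\gamma_l\le\bar\mu/(4L^2)$, the squared Lipschitz constant of $y\mapsto y-\gamma_l\nabla f(y;y)$ is at most

$$1-2\gamma_l\bar\mu+4\gamma_l^2L^2\le1-\frac4j\le\Big(\frac{j-1}j\Big)^2.$$

The projection is nonexpansive and fixes $x_{ps}$, so iterating this bound gives (ii). With $a_l:=\mathbf E\|y_l-x_{ps}\|^2$, we also have

$$j^2a_{l+1}\le(j-1)^2a_l+\frac{16\sigma^2}{\bar\mu^2n\tau}.$$

Summing over $l<k$ gives (i). $\square$

**Lemma 6.** *Let $Z_1,\dots,Z_n$ be $m\times m$ Laurent polynomials that are unitary on the unit circle and real symmetric positive definite at $\omega$. Suppose that $z^{\tau_{ij}}Z_iZ_j^{-1}$ and $z^{\tau_{ij}}Z_i^{-1}Z_j$ are polynomials for all $i,j$. Then*

$$\Gamma(\lambda)\ge\Big[\det\Big(\sum_i\alpha_iZ_i(\omega)^2\Big)\det\Big(\sum_i\alpha_iZ_i(\omega)^{-2}\Big)\Big]^{1/(2m)}.$$

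*Proof.* Let $\Phi$ be a feasible polynomial in (4). For either sign, the block matrix $[\Phi_{ij}Z_i^{\pm1}Z_j^{\mp1}]_{i,j}$ is a polynomial. On the unit circle, it is unitarily equivalent to $\Phi\otimes I$. By the maximum principle, its spectral norm at $\omega$ is at most $\|\Phi\|_\infty$.

Let $P_\pm$ and $Q_\pm$ be the block columns with blocks $p_iZ_i(\omega)^{\pm1}$ and $q_iZ_i(\omega)^{\pm1}$, respectively. The value of the block matrix at $\omega$ is $P_\pm Q_\mp^\top$. Hence

$$\|\Phi\|_\infty^{2m}\ge\det(P_\pm^\top P_\pm)\det(Q_\mp^\top Q_\mp).$$

The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$\det(P_\pm^\top P_\pm)\det(Q_\pm^\top Q_\pm)\ge\det(P_\pm^\top Q_\pm)^2=\det\Big(\sum_i\alpha_iZ_i(\omega)^{\pm2}\Big)^2.$$

Multiply each of these inequalities over the two signs, combine them, and take the infimum over $\Phi$. $\square$
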